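# A DIRECT PROOF OF CODERIVATIVE ESTIMATES FOR FRONTIER MAPS UNDER LIFTING AND LOCAL DOMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the upper estimates of Huy, Mordukhovich and Yao for the mixed coderivative of the frontier map in parametric multiobjective optimization. As printed, these estimates fail even on the real line. We prove them under three conditions that the original argument uses without stating: convergent lifting of efficient values to feasible decisions, local domination, and, for nonsmooth costs, a locally closed constraint graph. Examples show that none of these can simply be deleted. The proof substitutes the cost mapping into one scalar inequality. For strictly differentiable costs it uses only definitions and works in all Banach spaces. For Lipschitzian costs it adds one application of the scalar fuzzy sum rule, with Asplund parameter and decision spaces.

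*Key words and phrases:* Parametric multiobjective optimization, Generalized order optimality, Frontier maps, Coderivatives, Local domination.

## 1. INTRODUCTION

Our subject is the sensitivity of efficient values to parameter perturbations. Take Banach spaces $X,Y,Z$, an *ordering set* $\Theta\subset Z$ with $0\in\Theta$, a *cost mapping* $f\colon X\times Y\to Z$, and a *constraint mapping* $G\colon X\rightrightarrows Y$. The problems
$$\text{minimize}_\Theta\ f(x,y)\quad\text{subject to}\quad y\in G(x)\tag{1.1}$$
generate the *image map*, the *frontier map*, and the *solution map*
$$\Sigma(x):=f(x,G(x)),\qquad \mathcal F(x):=\operatorname{Eff}(\Sigma(x)\,|\,\Theta),\qquad S(x):=\{y\in G(x)\mid f(x,y)\in\mathcal F(x)\}.\tag{1.2}$$

The main theorem of Huy, Mordukhovich and Yao [6, Theorem 3.3] bounds the mixed coderivative of $\mathcal F$ in terms of $f$ and $G$. It assumes that the spaces are Asplund, that $f$ is locally Lipschitzian, that $\Theta$ and $\operatorname{gph}\Sigma$ are locally closed, and that the *domination property* holds:
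$$\mathcal F(x)+\Theta=\Sigma(x)+\Theta,\qquad x\in X.\tag{1.3}$$
The argument there passes from $\mathcal F$ to $\mathcal F+\Theta$ by a lemma, from $\Sigma+\Theta$ to $\Sigma$ by a coderivative sum rule, and from $\Sigma$ to $G$ by two coderivative chain rules.

Later work includes Fréchet coderivative formulas [4], set-valued objectives [10], and Xue's estimates for pointed closed convex cones in finite dimensions [9]. For scalar marginal functions, inner semicontinuity of the solution map is a standard hypothesis [7, 8]. We claim no priority for the idea that hypotheses of this kind are needed.

*The theorem cannot be proved as printed, because it is false* (Example 5.1). Our *aim* is a short proof of both of its conclusions, unchanged, under the conditions on which the original argument tacitly relies (Remark 3.5). In exchange we drop (1.3), the closedness of $\Theta$ and $\operatorname{gph}\Sigma$, and the Asplund property of $Z$. For strictly differentiable costs we drop all Asplund assumptions.

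The proof uses no coderivative calculus, normal compactness, or qualification conditions, and it never forms $\mathcal F+\Theta$ or $\Sigma+\Theta$. Two of its ideas are borrowed. The monotonicity of the normal inequality along $\Theta$ appears in the proof of [6, Lemma 3.2]. Substituting the cost into a subgradient inequality is the usual device for scalar marginal functions [7, 8].

Section 2 fixes the tools. Section 3 proves the estimates and a corrected form of the companion equality [6, Theorem 3.4]. Section 4 removes local domination for nonzero closed convex cones in finite-dimensional $Z$ when $\operatorname{gph}\Sigma$ is locally closed. Section 5 contains the counterexamples.

Products carry the sum norm, $B_\eta(p)$ is a closed ball, and $\xrightarrow{w^*}$ denotes weak\* convergence.

## 2. BASIC DEFINITIONS AND PRELIMINARIES

We follow [7]. For a subset $\Omega$ of a Banach space $E$, a point $p\in\Omega$, and $\varepsilon\ge0$, put
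$$\widehat N_\varepsilon(p;\Omega):=\Big\{p^*\in E^*\ \Big|\ \limsup_{u\to p,\ u\in\Omega}\frac{\langle p^*,u-p\rangle}{\|u-p\|}\le\varepsilon\Big\},\qquad \widehat N:=\widehat N_0 .$$

Let $F\colon X\rightrightarrows Y$ and $(\bar x,\bar y)\in\operatorname{gph}F$. The *normal coderivative* $D_N^*F(\bar x,\bar y)(y^*)$ consists of those $x^*$ for which there are $\varepsilon_k\to0$, $(x_k,y_k)\to(\bar x,\bar y)$ in $\operatorname{gph}F$, and
$$(x_k^*,-y_k^*)\in\widehat N_{\varepsilon_k}\big((x_k,y_k);\operatorname{gph}F\big)\quad\text{with}\quad x_k^*\xrightarrow{w^*}x^*,\quad y_k^*\xrightarrow{w^*}y^*.$$
The *mixed coderivative* $D_M^*F(\bar x,\bar y)(y^*)$ requires in addition that $\|y_k^*-y^*\|\to0$. We write $D^*$ when the two agree. The mapping $F$ is *$M$-regular* at $(\bar x,\bar y)$ if $x^*\in D_M^*F(\bar x,\bar y)(y^*)$ always implies $(x^*,-y^*)\in\widehat N((\bar x,\bar y);\operatorname{gph}F)$.

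For a real function $\varphi$, the relation $a^*\in\widehat\partial\varphi(a)$ means that $\langle a^*,u-a\rangle\le\varphi(u)-\varphi(a)+o(\|u-a\|)$.

Only the nonsmooth estimate needs outside results. It uses two textbook facts about an Asplund space $E$, such as a product of two Asplund spaces. First, bounded sequences in $E^*$ have weak\* convergent subsequences. The second is Fabian's rule [5]; see also [7, Theorem 2.33].

**Fuzzy sum rule.** *Let $\varphi\colon E\to\mathbb R$ be Lipschitzian around $p\in\Omega$, let $\Omega$ be closed around $p$, and let $\delta>0$. Suppose that*
$$\langle p^*,u-p\rangle\le\varphi(u)-\varphi(p)+\delta\|u-p\|\quad\text{for all }u\in\Omega\text{ near }p.$$
*Then there are $a\in B_\delta(p)$, $b\in\Omega\cap B_\delta(p)$, and $a^*\in\widehat\partial\varphi(a)$ with $p^*-a^*\in\widehat N_{2\delta}(b;\Omega)$.*

## 3. CODERIVATIVES OF FRONTIER MAPS UNDER LOCAL DOMINATION

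**Definition 3.1** (efficient points). A point $\bar z\in\Omega\subset Z$ belongs to $\operatorname{Eff}(\Omega|\Theta)$ if there are a neighborhood $V$ of $\bar z$ and a sequence $v_i\to0$ such that
$$\bar z-z+v_i\notin\Theta\quad\text{for all }z\in\Omega\cap V\text{ and }i\in\mathbb N.$$

In [6] this is printed with $z-\bar z$ in place of $\bar z-z$, which for $\Theta=\mathbb R_+$ describes local maxima. We use the sign that agrees with minimization and with (1.3). The theorems of this section hold for either sign, since their proofs never use the definition.

The admissible directions are
$$\Theta^*_>:=\{z^*\in Z^*\mid \exists\,c>0\ \text{ with }\ \langle z^*,\theta\rangle\ge c\|\theta\|\ \text{ for all }\theta\in\Theta\}.$$
Since $-\Theta_>^*\subset\widehat N(0;\Theta)$, this set equals the set $\Theta_N^*$ of directions used in [6].

**Definition 3.2** (local domination). *Local domination* holds at $(x,z)\in\operatorname{gph}\mathcal F$ if, whenever $(u_j,s_j)\to(x,z)$ in $\operatorname{gph}\Sigma$, there are $w_j\in\mathcal F(u_j)$, for large $j$, with $w_j\to z$ and $s_j\in w_j+\Theta$.

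This is a variant of the order continuity of Bao and Mordukhovich [2]. Fix $\bar p=(\bar x,\bar y)\in\operatorname{gph}S$, put $\bar z:=f(\bar p)$, and consider two conditions.

**(H1)** *Lifting.* Whenever $(x_k,z_k)\to(\bar x,\bar z)$ in $\operatorname{gph}\mathcal F$, there are $y_k\in G(x_k)$ with $f(x_k,y_k)=z_k$ and $y_k\to\bar y$.

**(H2)** Local domination holds at the points of $\operatorname{gph}\mathcal F$ near $(\bar x,\bar z)$.

**Theorem 3.3** (upper estimates for the frontier map). *Let $X,Y,Z$ be Banach spaces, let $f$ be Lipschitzian around $\bar p$, and assume (H1) and (H2). Then the following hold for every $z^*\in\Theta_>^*$.*

(i) *If $X$ and $Y$ are Asplund and $\operatorname{gph}G$ is closed around $\bar p$, then*
$$D_M^*\mathcal F(\bar x,\bar z)(z^*)\subset\bigcup_{(u^*,y^*)\in D_M^*f(\bar p)(z^*)}\big[u^*+D_N^*G(\bar p)(y^*)\big].\tag{3.1}$$

(ii) *If $f$ is strictly differentiable at $\bar p$, then*
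$$D_M^*\mathcal F(\bar x,\bar z)(z^*)\subset\nabla_xf(\bar p)^*z^*+D_M^*G(\bar p)\big(\nabla_yf(\bar p)^*z^*\big).\tag{3.2}$$

*Proof.* Let $c>0$ correspond to $z^*$, and take $x^*\in D_M^*\mathcal F(\bar x,\bar z)(z^*)$. By definition there are $(x_k,z_k)\to(\bar x,\bar z)$ in $\operatorname{gph}\mathcal F$, $x_k^*\xrightarrow{w^*}x^*$, and $\varepsilon_k\to0$ with $0<\varepsilon_k<c$ such that
$$\langle x_k^*,x-x_k\rangle\le\langle z^*,z-z_k\rangle+\varepsilon_k\big(\|x-x_k\|+\|z-z_k\|\big)\tag{3.3}$$
for all $(x,z)\in\operatorname{gph}\mathcal F$ near $(x_k,z_k)$. Here the error $\|z_k^*-z^*\|$ has been absorbed into $\varepsilon_k$. From now on $k$ is large.

Adding $\theta\in\Theta$ to $z$ raises the right side of (3.3) by at least $(c-\varepsilon_k)\|\theta\|\ge0$. So by (H2), a sequence in $\operatorname{gph}\Sigma$ tending to $(x_k,z_k)$ and violating (3.3) would give such a sequence in $\operatorname{gph}\mathcal F$. Hence (3.3) holds on $\operatorname{gph}\Sigma$ near $(x_k,z_k)$.

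By (H1), choose $p_k=(x_k,y_k)\to\bar p$ in $\operatorname{gph}G$ with $f(p_k)=z_k$. Let $L$ be a Lipschitz constant of $f$ around $\bar p$, and put $\varphi:=\langle z^*,f(\cdot)\rangle$ and $\delta_k:=(1+L)\varepsilon_k$. Substituting $z=f(p)$ into (3.3) gives
$$\langle(x_k^*,0),p-p_k\rangle\le\varphi(p)-\varphi(p_k)+\delta_k\|p-p_k\|\quad\text{for all }p\in\operatorname{gph}G\text{ near }p_k.\tag{3.4}$$

In case (ii), the function $\varphi-\nabla\varphi(\bar p)$ is Lipschitzian around $p_k$ with constants $\gamma_k\to0$. Thus (3.4) yields
$$\big(x_k^*-\nabla_xf(\bar p)^*z^*,\,-\nabla_yf(\bar p)^*z^*\big)\in\widehat N_{\delta_k+\gamma_k}(p_k;\operatorname{gph}G).$$
The second component is constant, so letting $k\to\infty$ gives (3.2).

In case (i), the fuzzy sum rule applied to (3.4) gives $a_k,b_k\to\bar p$ and $a_k^*\in\widehat\partial\varphi(a_k)$ with
$$(x_k^*,0)-a_k^*\in\widehat N_{2\delta_k}(b_k;\operatorname{gph}G).\tag{3.5}$$
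Since $\|a_k^*\|\le L\|z^*\|$, we may assume that $a_k^*\xrightarrow{w^*}(u^*,y^*)$. The inequality defining $\widehat\partial\varphi(a_k)$ shows that $(a_k^*,-z^*)\in\widehat N((a_k,f(a_k));\operatorname{gph}f)$, so $(u^*,y^*)\in D_M^*f(\bar p)(z^*)$. By (3.5), $x^*-u^*\in D_N^*G(\bar p)(y^*)$. This proves (3.1). $\square$

Equality in (3.2) follows from regularity of $G$ and a quantitative form of (H1). That form is an inner calmness condition in the sense of [3]; a related error bound is used for primal derivatives in [1].

**Theorem 3.4** (exact formula for the frontier map). *Let $f$ be strictly differentiable and $G$ be $M$-regular at $\bar p$, and assume (H2). Suppose there is $\ell\ge0$ such that each $(x,z)\in\operatorname{gph}\mathcal F$ near $(\bar x,\bar z)$ admits $y\in G(x)$ with*
$$f(x,y)=z\quad\text{and}\quad\|y-\bar y\|\le\ell\big(\|x-\bar x\|+\|z-\bar z\|\big).\tag{3.6}$$
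*Then (3.2) is an equality for all $z^*\in\Theta_>^*$.*

*Proof.* Condition (3.6) implies (H1), so (3.2) holds. Let $x^*$ belong to its right side. By $M$-regularity,
$$p^*:=(x^*,0)-\nabla f(\bar p)^*z^*\in\widehat N(\bar p;\operatorname{gph}G).$$
For $(x,z)\in\operatorname{gph}\mathcal F$ near $(\bar x,\bar z)$, take $p=(x,y)$ from (3.6). Then
$$\langle x^*,x-\bar x\rangle-\langle z^*,z-\bar z\rangle=\langle p^*,p-\bar p\rangle+o(\|p-\bar p\|)\le o\big(\|x-\bar x\|+\|z-\bar z\|\big).$$
Hence $(x^*,-z^*)\in\widehat N((\bar x,\bar z);\operatorname{gph}\mathcal F)$, and so $x^*\in D_M^*\mathcal F(\bar x,\bar z)(z^*)$. $\square$

**Remark 3.5** (where the added conditions enter the original argument).

(a) The chain rules [7, Theorem 3.18] invoked in [6] require closed graphs and inner semicontinuity of the map $(x,z)\mapsto\{y\in G(x)\mid f(x,y)=z\}$. Condition (H1) asks for the latter only along $\operatorname{gph}\mathcal F$.

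(b) The proof of [6, Lemma 3.2] verifies the normal inequality at the points $(x,z+\theta)$ with $z\in\mathcal F(x)$ *close to* $z_k$. It then treats these as all the points of $\operatorname{gph}(\mathcal F+\Theta)$ near $(x_k,z_k)$. Since $\operatorname{gph}\Sigma\subset\operatorname{gph}(\mathcal F+\Theta)$ under (1.3), this presupposes local domination at $(x_k,z_k)$. Those are the only points where our proof uses it.

(c) The proof of [6, Theorem 3.4] writes points of $\operatorname{gph}\mathcal F$ as $(x_k,f(x_k,l(x_k)))$, where $l$ is an upper Lipschitzian selection of $S$. When this is legitimate, for instance when $\mathcal F$ is single-valued, (3.6) holds with $y=l(x)$.

## 4. FRONTIER MAPS FOR SPECIAL CLASSES OF ORDERING SETS

For finitely many objectives ordered by a cone, no domination assumption is needed. This section is not used in the proofs above.

**Theorem 4.1** (convex cones in finite dimensions). *Let $\dim Z<\infty$, let $\Theta\ne\{0\}$ be a closed convex cone, and let $\operatorname{gph}\Sigma$ be closed around $(\bar x,\bar z)$. With efficiency as in Definition 3.1, Theorems 3.3 and 3.4 hold without (H2).*

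*Proof.* It suffices to verify local domination at the points $(x_k,z_k)$ of (3.3) for large $k$.

Putting $x=x_k$ and $z=z_k-\theta$ with $\theta\in\Theta$ in (3.3) gives $0\le(\varepsilon_k-c)\|\theta\|$. Hence $z_k$ is isolated in $\mathcal F(x_k)\cap(z_k-\Theta)$. Since $\Theta+\Theta\subset\Theta$, every point of $\Sigma(x_k)\cap(z_k-\Theta)$ near $z_k$ is efficient, with the same $V$ and $v_i$ as $z_k$. Therefore a small closed ball $B$ centered at $z_k$ satisfies
$$\Sigma(x_k)\cap(z_k-\Theta)\cap B=\{z_k\}.\tag{4.1}$$
We choose $B$ so small that $\operatorname{gph}\Sigma\cap(U\times B)$ is closed for some closed neighborhood $U$ of $x_k$.

Let $(u_j,s_j)\to(x_k,z_k)$ in $\operatorname{gph}\Sigma$. For large $j$, let $w_j$ minimize $z^*$ on the nonempty compact set
$$K_j:=\Sigma(u_j)\cap(s_j-\Theta)\cap B.$$
Every cluster point of $\{w_j\}$ lies in the set (4.1). So $w_j\to z_k$, and $B$ is eventually a neighborhood of $w_j$.

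Fix $\theta_0\in\Theta\setminus\{0\}$. If $z\in\Sigma(u_j)\cap B$ and $w_j-z-\theta_0/i\in\Theta$, then $z\in K_j$ and $\langle z^*,z\rangle<\langle z^*,w_j\rangle$, which contradicts minimality. Thus $w_j\in\mathcal F(u_j)$, with $v_i=-\theta_0/i$. Finally, $s_j\in w_j+\Theta$ because $w_j\in K_j$. $\square$

## 5. COUNTEREXAMPLES

Each example satisfies all the printed assumptions of [6, Theorem 3.3]. Examples 5.1, 5.2 and 5.5 are valid for either sign in Definition 3.1.

**Example 5.1** (lifting cannot be deleted). Let $X=Y=Z=\mathbb R$, $\Theta=\mathbb R_+$, $G\equiv\{-1,1\}$, $f(x,y)=xy$, and $\bar p=(0,1)$. Isolated points are efficient, so $\mathcal F(x)=\Sigma(x)=\{x,-x\}$. In particular, (1.3) and (H2) hold.

The vector $(-1,-1)$ is normal to $\operatorname{gph}\mathcal F$ at $(t,-t)$ for $t\ne0$. Hence $-1\in D^*\mathcal F(0,0)(1)$. However, $\nabla f(\bar p)=(1,0)$ and $D^*G(\bar p)(0)=\{0\}$, so the right sides of (3.1) and (3.2) both equal $\{1\}$.

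**Example 5.2** (local domination cannot be deleted). Let $X=Y=Z=\mathbb R$, $\Theta=\{0\}\cup[1,\infty)$, $G\equiv\{-3\}\cup[-1,0]$, $f(x,y)=y$, and $\bar p=(0,0)$. Since $0$ is isolated in $\Theta$, the efficient points are the boundary points, so $\mathcal F\equiv\{-3,-1,0\}$. Both sides of (1.3) equal $\{-3\}\cup[-2,\infty)$, and (H1) holds with $y_k=z_k$.

Here $D^*\mathcal F(0,0)(1)=\{0\}$ while $D^*G(0,0)(1)=\emptyset$. Both estimates fail.

**Example 5.3** (convex cones in infinite dimensions). Let $X=\mathbb R$, let $Y=Z=\mathbb R\times\ell^2$ with the Hilbert norm, and take $\Theta=\{(t,h)\mid\|h\|\le2t\}$, $f(x,y)=y$, and $\bar p=(0,0)$. For the unit vectors $e_n$, put $d_n:=(1,e_n)\in\operatorname{int}\Theta$. Define $G(0)=\{0\}$, $G(1/n)=[-1,1]d_n$, and $G(x)=\emptyset$ otherwise.

The graph of $G=\Sigma$ is closed, $\mathcal F(0)=\{0\}$, and $\mathcal F(1/n)=\{-d_n\}$. Thus (1.3) and (H1) hold. The origin is isolated in $\operatorname{gph}\mathcal F$, so $D_M^*\mathcal F(0,0)(z^*)=\mathbb R$ for $z^*:=(1,0)\in\Theta_>^*$.

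Every $\varepsilon$-normal $(x^*,-y^*)$ to $\operatorname{gph}G$ near the origin satisfies
$$\inf_n|\langle y^*,d_n\rangle|\le\sqrt2\,\varepsilon.$$
To see this, move along the segment when the base point has $x=1/n$, and along $(1/n,\pm n^{-1/2}d_n)$ when it is the origin. On the other hand, $\langle y^*,d_n\rangle\ge1-\sqrt2\,\|y^*-z^*\|$ for all $n$. Hence $D_M^*G(0,0)(z^*)=\emptyset$, and (3.2) fails. So Theorem 4.1 needs its restriction on the dimension.

**Example 5.4** (closedness cannot be deleted from (i)). Let $X=Z=\mathbb R$, $Y=\mathbb R^2$, $\Theta=\mathbb R_+$, $f(x,y)=y_2+|y_1|$, and $\bar p=0$, with
$$G\equiv\Omega:=\{0\}\cup\{y\mid y_2>-|y_1|\}.$$
Then $\Sigma\equiv\mathbb R_+$ and $\mathcal F\equiv\{0\}$. Thus (1.3), (H1) and (H2) hold, and $D^*\mathcal F(0,0)(1)=\{0\}$.

All nonzero points of $\Omega$ are interior. At $0$ the $\varepsilon$-normals have norm $O(\varepsilon)$, since $\Omega$ is a cone whose convex hull is $\mathbb R^2$. Hence $D^*G(\bar p)(y^*)=\emptyset$ for $y^*\ne0$. Every element of $D^*f(\bar p)(1)$ has $y_2^*=1$, so the right side of (3.1) is empty.

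**Example 5.5** (a selection of $S$ cannot replace (3.6)). Let $X=Y=\mathbb R$, $Z=\mathbb R^2$, $\Theta=\mathbb R^2_+$, $G\equiv\mathbb R$, $f(x,y)=(y^3,-2y^3)$, and $\bar p=(0,0)$. Then $\mathcal F=\Sigma\equiv\mathbb R(1,-2)$, and (H1) and (H2) hold. Moreover, $G$ is $M$-regular and $S\equiv\mathbb R$ has the selection $l\equiv0$.

For $z^*=(1,1)$, the left side of (3.2) is empty because $z^*$ is not orthogonal to $(1,-2)$. The right side is $\{0\}$. Thus [6, Theorem 3.4] fails as printed, even after (H1) and (H2) are added.
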